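\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lto}{\rightsquigarrow}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{LOCALLY TRIMMED LEAST SQUARES: A SHORT PROOF OF THE LIMIT THEORY}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hu, Kasparis and Wang (2020) showed that the locally trimmed least squares (LTLS) estimator has a (mixed) Gaussian limit, and its t-statistic a standard normal limit, whether or not the regressor is stationary. We give a short, self-contained proof that treats both kinds of regressor together and invokes no martingale central limit theorem. Kernel sums are evaluated by a change of variable and dominated convergence. Mixed normality follows from one Taylor estimate and the density of trigonometric polynomials. A logarithmic bandwidth restriction and moments beyond the second turn out to be unnecessary. An example shows that a nondegeneracy condition, left implicit in the original theorem on the t-statistic, cannot be dropped.
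\end{abstract}

\section{Introduction}

When a regressor is highly persistent and its innovations are correlated with the regression error, the OLS t-statistic has a nonstandard limit that depends on the degree of persistence. One remedy is to use an instrument with a slightly weaker signal than the regressor. The IVX method of Magdalinos and Phillips (2009) obtains such an instrument by linear filtering (see also Kostakis, Magdalinos and Stamatogiannis, 2015). Hu, Kasparis and Wang (2020; HKW hereafter) instead multiply the regressor by the deterministic weights
\begin{equation}
K_{kn}=\sum_{j=1}^{l_n}K[c_n(k/n-\tau_j)],\qquad 0<\tau_1<\dots<\tau_{l_n}<1,\label{weights}
\end{equation}
which select $l_n$ short windows of the sample. Their main result (Theorems 4--6, which rest on Theorems 1--3) is that the resulting LTLS estimator is asymptotically (mixed) Gaussian and that its t-statistic is asymptotically $N(0,1)$. We prove all six theorems by a simpler argument.

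The difficulty is already present in the model $y_k=\beta x_k+u_k$, where $x_k$ is predetermined and $d_n^{-1}x_{[nt]}\Rightarrow X_t$. With $\lambda_n=nl_n/c_n$, the normalised numerator of the estimation error is
\[
M_n=\sum_{k=1}^nq_{nk}u_k,\qquad q_{nk}=\lambda_n^{-1/2}K_{kn}\,x_k/d_n .
\]
The sum $V_n=\sum_kq_{nk}^2$ converges in distribution but generally not in probability, so the classical martingale CLT does not apply. HKW use the extended CLT of Wang (2014). They check its conditions through lemmas on kernel sums, proved by truncation, Lipschitz approximation, blocking and a summation over pairs of windows. Their later journal paper (Hu, Kasparis and Wang, 2024) also starts from the theorems of Jeganathan (2008) and Wang (2014). Recent proofs of such theorems work at the level of processes. R\'emillard and Vaillancourt (2023) prove tightness, identify the limit points as continuous martingales and apply Knight's time change theorem. Wang (2026), whose theorem also allows stochastic integrals in the limit, combines a random time change with a functional CLT.

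Our proof consists of three elementary steps.
\begin{itemize}
\item[(i)] A change of variable lays the $l_n$ windows on top of one another. Each kernel sum becomes a single integral against $K$, whose limit can be read off.
\item[(ii)] At any date, all windows except the nearest have total weight $O(l_n/c_n)$. This pointwise bound disposes of every product of kernels.
\item[(iii)] Mixed normality means that $\mathcal E_n=\exp(iM_n+\sigma_u^2V_n/2)$ has, in the limit, conditional mean one given $X$. After stopping, $\mathcal E_n$ is bounded, so it is enough to test it against exponentials of partial sums of the innovations. A Taylor expansion does this. Endogeneity enters through one term, of order $n^{-1/2}\sum_k|q_{nk}|$, and trimming makes that term vanish.
\end{itemize}
Step (iii) proves the form of Wang's theorem that is needed (Lemma \ref{lem:clt}). We claim neither its statement nor its ingredients as new. Compensated exponentials and products go back to the classical proofs of the martingale CLT (Brown, 1971; McLeish, 1974) and, as we recall it, Wang's own proof also identifies a conditional law through characteristic functions. The point is that one estimate at the terminal date suffices, so that neither tightness of the martingale paths nor a time change is needed. The proof uses only textbook facts: the $L^1$ ergodic theorem, the continuous mapping and Skorokhod representation theorems, and the uniqueness and continuity theorems for Fourier transforms.

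Section 2 states the limit theory for trimmed sums and Section 3 the results on LTLS. Section 4 contains the proofs, followed by the example.

We write $\int K$ for $\int_\R K(x)dx$ and $\Rightarrow$ for weak convergence of c\`adl\`ag processes on $[0,1]$. The floor, ceiling and positive part of $x$ are $[x]$, $\lceil x\rceil$ and $x^+$. By $\mathbf{MN}(0,V)$ we mean the law of $V^{1/2}\mathcal N$, with $\mathcal N$ standard normal and independent of $V$. The constant $C_0$ may change from line to line. Sums and maxima over $k$ run from $1$ to $n$ unless indicated.

\section{Asymptotics for locally trimmed sums}

Let $g:\R\to\R^p$ be a Borel function. We work under the following conditions.

\begin{itemize}
\item[\textbf{A1}] (innovations): Let $\eta_k=(\xi_{k+1},u_k)'$ and $\F_k=\sigma(u_1,\dots,u_k;\ \xi_j,\ j\le k+1)$. For all $k\ge1$,
\[
E(\eta_k|\F_{k-1})=0,\qquad E(\eta_k\eta_k'|\F_{k-1})=\Sigma=\begin{bmatrix}\sigma_\xi^2&\sigma_{\xi u}\\ \sigma_{\xi u}&\sigma_u^2\end{bmatrix},
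\]
where $\Sigma$ is constant and positive definite. Moreover, as $r\to\infty$,\footnote{HKW state this coordinate by coordinate. Their A1(b) has $\xi_k$, which is $\F_{k-1}$-measurable, where the martingale difference $\xi_{k+1}$ is evidently meant.}
\[
\rho(r):=\sup_{k\ge1}E\big(\|\eta_k\|^21\{\|\eta_k\|>r\}\,\big|\,\F_{k-1}\big)\to_P0 .
\]
\item[\textbf{A2}] (stationary regressor): $x_k$ is a function of $\xi_k,\xi_{k-1},\dots$, the sequence $\{x_k\}$ is strictly stationary and ergodic, and $E\|g(x_1)\|^2<\infty$.
\item[\textbf{A3}] (nonstationary regressor): $x_k$ is a function of $\xi_k,\xi_{k-1},\dots$ that may depend on $n$, and $d_n^2=\mathrm{var}(x_n)\to\infty$. With $X_{nk}=x_k/d_n$ and $W_n(t)=n^{-1/2}\sum_{k=1}^{[nt]}(\xi_k,\xi_{-k})'$,
\[
(W_n(t),X_{n,[nt]})\Rightarrow(B_t,X_t),
\]
where $B$ is a bivariate Brownian motion and $X$ is continuous and $\sigma(B)$-measurable.
\item[\textbf{A4}] (kernel and windows):
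\begin{itemize}
\item[(a)] $K$ is continuous almost everywhere, and $0\le K(x)\le\kappa(|x|)$ for some bounded, nonincreasing, integrable function $\kappa$ on $[0,\infty)$;
\item[(b)] $c_n\to\infty$ and $c_n/n\to0$;
\item[(c)] $\tau_j=j/(l_n+1)$, where $l_n\to\infty$ and $l_n/c_n\to0$.
\end{itemize}
\end{itemize}

\begin{rem}
HKW require $2+\delta$ moments in \textbf{A2}. In place of \textbf{A4} they have two alternatives: $K$ has compact support, or $K$ is integrable and eventually monotone and $l_n\log n/c_n\to0$. Both are covered by taking $\kappa(r)=\sup_{|x|\ge r}K(x)$. Here their kernels are understood to be Riemann integrable on bounded intervals, as in the proof of their Lemma 1, where Riemann sums are replaced by integrals. Some such regularity is needed. If $K$ is the indicator of the irrationals in $[0,1]$ and $c_n$ is an integer, then $\int K=1$ but every $K_{kn}$ is zero.
\end{rem}

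We study sums of an $\R^p$-valued array $G_{nk}$ in two cases.
\begin{itemize}
\item[(S)] \textbf{A2} holds and $G_{nk}=g(x_k)$. We put $\av{\varphi(G)}=E\varphi(g(x_1))$.
\item[(N)] \textbf{A3} holds, $G_{nk}=g_n(x_k)$ for Borel functions $g_n$, and $\max_k\|G_{nk}-H(X_{nk})\|=o_P(1)$ for a continuous function $H$. We put $\av{\varphi(G)}=\int_0^1\varphi(H(X_t))dt$.
\end{itemize}
Since $\max_k|X_{nk}|=O_P(1)$, case (N) allows each coordinate of $G_{nk}$ to have the form $f(x_k)/\pi(d_n)$ with $f$ \emph{asymptotically homogeneous}. This means that, for a continuous $H$, a positive function $\pi$ and some $\delta>0$,
\begin{equation}
|f(\lambda x)-\pi(\lambda)H(x)|\le a(\lambda)(1+|x|^\delta),\qquad a(\lambda)/\pi(\lambda)\to0\quad(\lambda\to\infty).\label{hom}
\end{equation}

We write $Y_n\lto Y$ for the following mode of convergence of random vectors or matrices. In case (S), $Y$ is constant and $Y_n\to_PY$. In case (N), $Y_n=\Phi(X_{n,[n\cdot]})+o_P(1)$ and $Y=\Phi(X)$, where $\Phi$ is a Borel map on $D[0,1]$ that is continuous at every continuous path. It implies $Y_n\to_dY$, and it holds for a vector as soon as it holds for each coordinate.

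\begin{thm}\label{thm:lln}
Suppose that (S) or (N) holds, together with \textbf{A4}. If $\varphi:\R^p\to\R$ is continuous and $|\varphi(z)|\le C_0(1+\|z\|^2)$, then, with $\lambda_n=nl_n/c_n$,
\begin{equation}
\frac1{\lambda_n}\sum_k\varphi(G_{nk})K_{kn}\lto\av{\varphi(G)}\int K.\label{lln}
\end{equation}
In case (N) the left side equals $\int_0^1\varphi(H(X_{n,[nt]}))dt\int K+o_P(1)$. If the points $\tau_1,\dots,\tau_l$ are fixed instead of satisfying \textbf{A4}(c), the same holds with integrals over $t$ replaced by averages over these points.
\end{thm}

A second set of weights is needed to remove an intercept. Let $K^*$ satisfy \textbf{A4}(a), let $0<\tau^*<1$, and consider either of the schemes
\[
\begin{array}{lllll}
\text{(I)}&K^*_{kn}=\sum_{j=1}^{l_n}K^*[c_n(k/n-\tau_j)],&l_n^*=l_n,&R^*=1,&Q^*=\int KK^*;\\[4pt]
\text{(II)}&K^*_{kn}=K^*[c_n(k/n-\tau^*)],&l_n^*=1,&R^*=0,&Q^*=0.
\end{array}
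\]
Put $\lambda_n^*=nl_n^*/c_n$ and
\[
q_{nk}=\begin{bmatrix}G_{nk}K_{kn}/\sqrt{\lambda_n}\\ K^*_{kn}/\sqrt{\lambda_n^*}\end{bmatrix},\qquad
M_n=\sum_kq_{nk}u_k,\qquad V_n=\sum_kq_{nk}q_{nk}'.
\]

\begin{thm}\label{thm:clt}
Suppose that (S) or (N) holds, together with \textbf{A1} and \textbf{A4}. Then
\[
V_n\lto V:=\begin{bmatrix}\av{GG'}\int K^2&\av{G}Q^*\\ \av{G}'Q^*&\int(K^*)^2\end{bmatrix}.
\]
Moreover, whenever $Y_n\lto Y$,
\begin{equation}
(Y_n,M_n)\to_d(Y,\ \sigma_uV^{1/2}\mathcal N),\label{clt}
\end{equation}
where $\mathcal N$ is a standard normal vector independent of $(Y,V)$.
\end{thm}

\begin{rem}
Theorems 1, 2 and 3 of HKW are the cases $G_{nk}=g(x_k)$, $G_{nk}=g(X_{nk})$ and $G_{nk}=\pi(d_n)^{-1}g(x_k)$ of these two results. The $o_P(1)$ approximation in their Theorem 3 is the case $G_{nk}=\pi(d_n)^{-1}g(x_k)-H(X_{nk})$, whose limit function is zero. Under scheme (I) the proof of Theorem \ref{thm:clt} applies unchanged to fixed points $\tau_j$, which gives their Remarks 3 and 4.
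\end{rem}

\section{LTLS estimation and inference}

Consider the regression
\[
y_k=\mu+\beta f_k+u_k,\qquad f_k=f(x_k),\qquad k=1,\dots,n,
\]
with $f$ known. Let $Z_{kn}=f_kK_{kn}$, and write $\overline a_k=a_k-\sum_{j=1}^na_jK^*_{jn}/\sum_{j=1}^nK^*_{jn}$ for any sequence $\{a_k\}$. The estimator of HKW and their statistic for $H_0:\beta=\beta_0$ are
\[
\hat\beta=\frac{\sum_kZ_{kn}\overline y_k}{\mathcal C_n},\qquad
\hat T=\frac{\mathcal C_n(\hat\beta-\beta_0)}{\sqrt{\tilde\sigma^2\mathcal A_n\mathcal V_n\mathcal A_n'}},
\]
where $\tilde\sigma^2$ is the mean squared OLS residual and
\[
\mathcal C_n=\sum_kZ_{kn}\overline f_k,\qquad
\mathcal A_n=\Big[1,\ -\frac{\sum_kZ_{kn}}{\sum_kK^*_{kn}}\Big],\qquad
\mathcal V_n=\sum_k[Z_{kn},K^*_{kn}]'[Z_{kn},K^*_{kn}].
\]
Take $G_{nk}=f_k/\pi_n$, where $\pi_n=1$ for a stationary regressor and $\pi_n=\pi(d_n)$ for a nonstationary one. Let $G^*=H(X_{\tau^*})$ in case (N) under scheme (II), and $G^*=\av G$ otherwise. Let $V$ be as in Theorem \ref{thm:clt}, and put
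\[
C=\av{G^2}-\av GG^*,\qquad A=\Big[R^*,\ -\av G\int K\Big/\int K^*\Big].
\]

\begin{thm}\label{thm:est}
Suppose that:
\begin{itemize}
\item[$(a)$] \textbf{A1} and \textbf{A4} hold, $K^*$ satisfies \textbf{A4}(a), and $\int K$, $\int K^*$ are positive;
\item[$(b)$] either \textbf{A2} holds with $g=f$, or \textbf{A3} and (\ref{hom}) hold;
\item[$(c)$] $C\ne0$ almost surely.
\end{itemize}
Then, under either scheme,
\[
\sqrt{\lambda_n^*}\,\pi_n(\hat\beta-\beta)\to_d\sigma_u\,\mathbf{MN}\Big(0,\ \Big(C\int K\Big)^{-2}AVA'\Big).
\]
\end{thm}

\begin{thm}\label{thm:t}
If in addition $AVA'>0$ almost surely, then $\hat T\to_dN(0,1)$ under $H_0$.
\end{thm}

\begin{rem}
For a stationary regressor, Theorem \ref{thm:est} is Theorem 4 of HKW, whose $\Omega$, $L$ and $M$ are our $C\int K$, $A$ and $V$. For a nonstationary regressor it is their Theorem 5. Theorem \ref{thm:t} is their Theorem 6.
\end{rem}

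\begin{rem}\label{rem:deg}
The conditions $C\neq0$ and $AVA'>0$ are implicit in HKW, who divide by both quantities. The first is needed for the limit in Theorem \ref{thm:est} to be defined. Under scheme (I) it implies the second, because then $C>0$ and
\[
AVA'=C\int K^2+\av G^2\int\Big(K-\frac{\int K}{\int K^*}K^*\Big)^2 .
\]
Under scheme (II) the second condition says that $\av G\ne0$. Section \ref{sec:ex} shows that Theorem \ref{thm:t} is false without it.
\end{rem}

\section{Proofs of main results}

Put $\tau_0=0$, $\tau_{l_n+1}=1$ and $s_n=c_n\min_{0\le j\le l_n}(\tau_{j+1}-\tau_j)$. Then $s_n\to\infty$, both under \textbf{A4}(c) and for fixed points. For any kernel $L$, define $L_{kn}$ as in (\ref{weights}).

\subsection{Preliminaries}

Two lemmas are used. They are proved in Sections \ref{sec:overlap} and \ref{sec:clt}.

\begin{lem}\label{lem:overlap}
If $K$ and $L$ satisfy \textbf{A4}(a), then so does $KL$, and
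\[
K_{kn}\le C_0,\qquad 0\le K_{kn}L_{kn}-(KL)_{kn}\le C_0s_n^{-1}(K_{kn}+L_{kn}).
\]
\end{lem}

\begin{lem}\label{lem:clt}
Assume \textbf{A1}, and (S) or (N). Let $q_{nk}$ be any $\F_{k-1}$-measurable random vectors such that $V_n=\sum_kq_{nk}q_{nk}'\lto V$ and
\begin{equation}
\max_k\|q_{nk}\|=o_P(1),\qquad n^{-1/2}\sum_k\|q_{nk}\|=o_P(1).\label{small}
\end{equation}
Then $M_n=\sum_kq_{nk}u_k$ satisfies (\ref{clt}) whenever $Y_n\lto Y$.
\end{lem}

\subsection{Proof of Theorem \ref{thm:lln}}

Let $h=c_n/n$. Put $v_k=\varphi(G_{nk})$ for $1\le k\le n$ and $v_k=0$ otherwise, and define
\[
k_j(x)=\lceil n\tau_j+x/h\rceil,\qquad \hat v_n(x)=\frac1{l_n}\sum_{j=1}^{l_n}v_{k_j(x)} .
\]
For $|x|<s_n$, every $k_j(x)$ lies in $\{1,\dots,n\}$. The set $\{x:k_j(x)=k\}$ is an interval of length $h$ with right end point $c_n(k/n-\tau_j)$. As $1/\lambda_n=h/l_n$, it follows that
\[
\Big|\frac1{\lambda_n}\sum_kv_kK_{kn}-\int K\hat v_n\Big|\le\frac1{l_n}\sum_{j=1}^{l_n}\int\omega_h(x)|v_{k_j(x)}|\,dx,
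\]
where $\omega_h(x)=\sup_{0<y<h}|K(x+y)-K(x)|$. Now $\omega_h\to0$ almost everywhere and $\omega_h(x)\le\kappa((|x|-1)^+)$ for $h\le1$, so $\int\omega_h\to0$. The right side is therefore $o_P(1)$, because $E|v_k|\le C_0$ in case (S) and $\max_k|v_k|=O_P(1)$ in case (N). It remains to evaluate $\int K\hat v_n$.

\emph{Case (S).} For any integrable $L$ we have $E|\int L(\hat v_n-Ev_1)|\le2E|v_1|\int|L|$. Since step functions are dense in $L^1$, we may replace $K$ by the indicator of an interval $(a,b)$. For large $n$, each $\int_a^b(v_{k_j(x)}-Ev_1)dx$ is $h$ times a sum of $r=[(b-a)/h]$ consecutive terms $v_k-Ev_1$, up to an error of $L^1$ norm $O(h)$. Stationarity and the ergodic theorem give
\[
E\Big|\int_a^b(\hat v_n-Ev_1)\Big|\le hE\Big|\sum_{k=1}^r(v_k-Ev_1)\Big|+O(h)\to0 .
\]

\emph{Case (N).} Put $z_n(t)=\varphi(H(X_{n,[nt]}))$ and $z(t)=\varphi(H(X_t))$. Let $\nu$ be Lebesgue measure on $[0,1]$, or the uniform law on the $\tau_j$ if these are fixed. We must show that $\int K\hat v_n-\int K\int z_nd\nu=o_P(1)$. As $\varphi$ is uniformly continuous on bounded sets, $\max_k|v_k-z_n(k/n)|=o_P(1)$, so we may take $v_k=z_n(k/n)$ for $1\le k\le n$. The claim now concerns only the law of $z_n$, and by Skorokhod's representation we may assume that $z_n\to z$ uniformly, almost surely. For fixed $x$ we have $|k_j(x)/n-\tau_j|\le|x|/c_n+1/n$, whence
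\[
\hat v_n(x)=\frac1{l_n}\sum_{j=1}^{l_n}z(\tau_j)+o(1)\to\int z\,d\nu .
\]
Since also $\int z_nd\nu\to\int z\,d\nu$, dominated convergence proves the claim. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:clt}}

By Lemma \ref{lem:overlap} and Theorem \ref{thm:lln}, for any kernels $K$, $L$ satisfying \textbf{A4}(a),
\[
\frac1{\lambda_n}\sum_k\varphi(G_{nk})K_{kn}L_{kn}=\frac1{\lambda_n}\sum_k\varphi(G_{nk})(KL)_{kn}+O_P(s_n^{-1})\lto\av{\varphi(G)}\int KL .
\]
Taking for $\varphi$ the monomials of degree at most two gives $V_n\lto V$ under scheme (I). Under scheme (II) it gives the two diagonal blocks, the lower one by using the single fixed point $\tau^*$. Since $K_{kn}\le C_0$, the off-diagonal block then has norm at most
\[
\frac{C_0}{\sqrt{l_n}}\cdot\frac1{\lambda_n^*}\sum_k\|G_{nk}\|K^*_{kn}=O_P(l_n^{-1/2}).
\]

By Lemma \ref{lem:clt}, only (\ref{small}) remains to be checked. Theorem \ref{thm:lln} gives
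\[
n^{-1/2}\sum_k\|q_{nk}\|=O_P\big(\sqrt{\lambda_n/n}+\sqrt{\lambda_n^*/n}\big)=O_P\big(\sqrt{l_n/c_n}\big)=o_P(1).
\]
Because the weights are bounded, for each $r\ge1$
\[
\max_k\|q_{nk}\|^2\le\frac{C_0r}{\lambda_n^*}+\frac{C_0}{\lambda_n}\sum_k(\|G_{nk}\|^2-r)^+K_{kn}\to_dC_0\av{(\|G\|^2-r)^+}\int K .
\]
The limit tends to zero almost surely as $r\to\infty$. \hfill$\Box$

\subsection{Proofs of Theorems \ref{thm:est} and \ref{thm:t}}\label{sec:ltls}

For $r=0,1,2$, let $S_r=\sum_kG_{nk}^rK_{kn}/\lambda_n$ and $S_r^*=\sum_kG_{nk}^rK^*_{kn}/\lambda_n^*$. Put
\[
C_n=S_2-S_1S_1^*/S_0^*,\qquad A_n=\big[\sqrt{l_n^*/l_n},\ -S_1/S_0^*\big].
\]
The definitions give $\mathcal C_n=\pi_n^2\lambda_nC_n$ and
\[
\mathcal C_n(\hat\beta-\beta)=\sum_k\mathcal A_n[Z_{kn},K^*_{kn}]'u_k,\qquad
\mathcal A_n[Z_{kn},K^*_{kn}]'=\frac{\pi_n\lambda_n}{\sqrt{\lambda_n^*}}A_nq_{nk}.
\]
Hence, with $\beta=\beta_0$ in the second identity,
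\begin{equation}
\sqrt{\lambda_n^*}\,\pi_n(\hat\beta-\beta)=\frac{A_nM_n}{C_n},\qquad
\hat T=\frac{A_nM_n}{\tilde\sigma\sqrt{A_nV_nA_n'}} .\label{exact}
\end{equation}
Theorems \ref{thm:lln} and \ref{thm:clt}, with $Y_n=(S_1,S_2,S_0^*,S_1^*,V_n)$, yield
\[
(C_n,A_n,V_n,M_n)\to_d\Big(C\int K,\ A,\ V,\ \sigma_uV^{1/2}\mathcal N\Big),
\]
where $\mathcal N$ is independent of $(C,A,V)$. Conditionally on $(C,A,V)$, the variable $AV^{1/2}\mathcal N$ is $N(0,AVA')$. This proves Theorem \ref{thm:est}, and it proves Theorem \ref{thm:t} once we know that $\tilde\sigma^2\to_P\sigma_u^2$.

For the latter, write $\tilde\sigma^2=n^{-1}\sum_ku_k^2-b_n'\Gamma_n^{-1}b_n$, where
\[
b_n=\frac1n\sum_k[1,G_{nk}]'u_k,\qquad \Gamma_n=\frac1n\sum_k[1,G_{nk}]'[1,G_{nk}].
\]
By the ergodic theorem or continuous mapping, $\Gamma_n$ converges in distribution to a matrix with determinant $\av{G^2}-\av G^2$. This is almost surely nonzero, since its vanishing forces $G^*=\av G$ and $C=0$. In case (S), $E\|b_n\|^2=O(1/n)$. In case (N) the same holds after deleting the terms with $|G_{nk}|>r$, and $\max_k|G_{nk}|=O_P(1)$. Thus $b_n'\Gamma_n^{-1}b_n=o_P(1)$. Finally, splitting $u_k^2$ according to whether $\|\eta_k\|\le r$, and centring each part at its conditional mean, gives
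\[
E\Big|\frac1n\sum_ku_k^2-\sigma_u^2\Big|\le\frac{r^2}{\sqrt n}+2E\rho(r).
\]
Here $E\rho(r)\to0$ as $r\to\infty$, because $\rho(r)\le\mathrm{tr}\,\Sigma$. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:overlap}}\label{sec:overlap}

Let $\kappa$ be a common majorant for $K$ and $L$; then $\kappa^2$ serves for $KL$. Fix $k$, put $t_j=c_n(k/n-\tau_j)$ for $1\le j\le l_n$, and let $j_0$ minimise $|t_j|$. Then $2|t_j|\ge|t_j-t_{j_0}|\ge|j-j_0|s_n$, so
\[
\sum_{j\ne j_0}\kappa(|t_j|)\le2\sum_{r\ge1}\kappa(rs_n/2)\le\frac4{s_n}\int_0^\infty\kappa=:\epsilon_n .
\]
Hence $K_{kn}\le\kappa(0)+\epsilon_n$. In each term of $K_{kn}L_{kn}-(KL)_{kn}=\sum_{j\ne j'}K(t_j)L(t_{j'})$, at least one index differs from $j_0$. This sum is therefore at most $\epsilon_n(K_{kn}+L_{kn})$. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:clt}}\label{sec:clt}

\emph{Reduction.} We may assume that the entries of $V_n$ are among the coordinates of $Y_n$. By the continuity theorem it suffices to show that
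\[
E\big[\psi(Y_n)\big(e^{i\theta'M_n}-e^{-\sigma_u^2\theta'V_n\theta/2}\big)\big]\to0
\]
for each vector $\theta$ and each bounded continuous $\psi$. Since the vectors $Y_n$ are tight, we may take $\psi$ with compact support. There is then a constant $b$ such that $\theta'V_n\theta\le b$ whenever $\psi(Y_n)\ne0$. On that event each $\theta'q_{nk}$ coincides with the $\F_{k-1}$-measurable variable
\[
\tilde q_k=\theta'q_{nk}\,1\Big\{\sum_{j\le k}(\theta'q_{nj})^2\le b\Big\},
\]
and $\sum_k\tilde q_k^2\le b$ always. After absorbing $e^{-\sigma_u^2\theta'V_n\theta/2}$ into $\psi$, our goal is
\begin{equation}
E[\psi(Y_n)(\mathcal E_n-1)]\to0,\qquad
\mathcal E_n=\exp\sum_k\big(i\tilde q_ku_k+\tfrac12\sigma_u^2\tilde q_k^2\big).\label{goal}
\end{equation}
Note that $|\mathcal E_n|\le e^{\sigma_u^2b/2}$.

\emph{Testing against exponentials.} Let $L_n=\sum_{j=1}^m\alpha_j'W_n(t_j)$, with fixed $\alpha_j\in\R^2$ and $t_j\in[0,1]$. Then $L_n=\zeta_n+\sum_ka_{nk}\xi_{k+1}$, where $\zeta_n$ is $\F_0$-measurable and the $a_{nk}$ are constants with $|a_{nk}|\le C_0/\sqrt n$. Put
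\[
\gamma_k=(a_{nk},\tilde q_k)',\qquad \delta_n=\max_k\|\gamma_k\|,\qquad
U_k=\exp\sum_{j=1}^k\big(i\gamma_j'\eta_j+\tfrac12\gamma_j'\Sigma\gamma_j\big).
\]
The quantities $\sum_k\|\gamma_k\|^2$, $\delta_n$ and $|U_k|$ are bounded by a constant, and $\delta_n=o_P(1)$. Compare each of $E(e^{i\gamma_k'\eta_k}|\F_{k-1})$ and $e^{-\gamma_k'\Sigma\gamma_k/2}$ with $1-\gamma_k'\Sigma\gamma_k/2$, using $|e^{ix}-1-ix+x^2/2|\le\min(x^2,|x|^3)$ and $|e^{-y}-1+y|\le y^2$ for $y\ge0$. For every $r\ge1$ this gives
\begin{align*}
|E(U_k-U_{k-1}|\F_{k-1})|&\le C_0\big|E(e^{i\gamma_k'\eta_k}|\F_{k-1})-e^{-\gamma_k'\Sigma\gamma_k/2}\big|\\
&\le C_0\|\gamma_k\|^2\big(\rho(r)+r\delta_n\big).
\end{align*}
Summing over $k$, we get $|E[e^{i\zeta_n}(U_n-1)]|\le C_0E[\rho(r)+r\delta_n]$. The bound tends to zero as $n\to\infty$ and then $r\to\infty$. On the other hand,
\[
e^{i\zeta_n}U_n=e^{iL_n}\,\mathcal E_n\,\exp\Big(D_n+\sigma_{\xi u}\sum_ka_{nk}\tilde q_k\Big),
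\]
where $D_n=\frac12\sigma_\xi^2\sum_ka_{nk}^2$ is nonrandom and bounded. The sum $\sum_ka_{nk}\tilde q_k$ is bounded by the Cauchy--Schwarz inequality, and it is $o_P(1)$ by (\ref{small}). Therefore
\[
E[e^{iL_n}\mathcal E_n]=e^{-D_n}Ee^{i\zeta_n}+o(1).
\]
The same relation holds with $\tilde q_k\equiv0$, that is, with $1$ in place of $\mathcal E_n$. Subtracting,
\begin{equation}
E[e^{iL_n}(\mathcal E_n-1)]\to0.\label{test}
\end{equation}

\emph{Conclusion.} In case (S), $\psi(Y_n)$ converges in probability to a constant, so (\ref{test}) with $L_n=0$ gives (\ref{goal}). In case (N), let $\mathcal P$ be the linear span of the functionals $w\mapsto\exp(i\sum_j\alpha_j'w(t_j))$. The variables $\Pi(B)$, $\Pi\in\mathcal P$, are dense in $L^2(\sigma(B))$. Indeed, by uniqueness of Fourier transforms, a variable orthogonal to all of them has conditional mean zero given any $(B_{t_1},\dots,B_{t_m})$, and so vanishes. For $\Pi\in\mathcal P$, (\ref{test}), the bound on $\mathcal E_n$ and \textbf{A3} give
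\[
\limsup_n\big|E[\psi(Y_n)(\mathcal E_n-1)]\big|\le C_0\lim_nE|\psi(Y_n)-\Pi(W_n)|=C_0E|\psi(Y)-\Pi(B)|,
\]
with $C_0=1+e^{\sigma_u^2b/2}$. Since $\psi(Y)$ is $\sigma(B)$-measurable, the right side can be made arbitrarily small. This proves (\ref{goal}). \hfill$\Box$

\subsection{The example in Remark \ref{rem:deg}}\label{sec:ex}

The proofs above do not depend on this section. Consider case (S) under scheme (II), with $Ef(x_1)=0$, so that $AVA'=0$. Write $\sqrt{l_n}A_n=[1,-R_n]$. If $f(x_k)$ has absolutely summable autocovariances, then $S_1=O_P(\lambda_n^{-1/2})$ and $R_n=o_P(1)$, and (\ref{exact}) still gives $\hat T\to_dN(0,1)$. We now show that this can fail for other regressors.

Let $\xi_k,\varepsilon_k$, $k\in\mathbb Z$, be independent fair signs, and put $u_k=(\xi_{k+1}+\varepsilon_k)/\sqrt2$. The products $e_k=\xi_k\xi_{k+1}$ are again independent fair signs. With $w_m=2^{3^m}$, define
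\[
x_k=\xi_k+\sum_{m\ge1}z_{mk},\qquad z_{mk}=w_m^{-3/2}\sum_{j=1}^{w_m^2}e_{k-jw_m^2}.
\]
The $L^2$ norm of $z_{mk}$ is $w_m^{-1/2}$. So $x_k$ is stationary and ergodic with mean zero, and all its moments are finite by Khintchine's inequality. Take $f(x)=x$, $K=K^*=1_{(0,1]}$ and $\tau^*=1/2$. Let $w$ run through the $w_m$, and for $n=w^2(w^2+1)$ put $l_n=w^2$ and $c_n=n/w$. For other $n$ put $l_n=[n^{1/4}]$ and $c_n=n^{1/2}$. The hypotheses of Theorem \ref{thm:est} hold, as do those stated in Theorem 6 of HKW.

Along the chosen subsequence, $K_{kn}$ is the indicator of $I=\{jw^2+s:1\le j\le w^2,\ 1\le s\le w\}$, and $R_n=w^{-2}\sum_{k\in I}x_k$. The contribution of $\xi_k$ to $R_n$ has $L^2$ norm $w^{-1/2}$. By the triangle inequality, that of $z_{mk}$ has norm at most $\sqrt{w_m/w}$ if $w_m<w$, and at most $w/\sqrt{w_m}$ if $w_m>w$. These bounds sum to $o(1)$. Only the term with $w_m=w$ remains, so
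\[
R_n=\tilde R_n+o_P(1),\qquad \tilde R_n=w^{-3/2}\sum_{|j|<w^2}\Big(1-\frac{|j|}{w^2}\Big)\sum_{s=1}^we_{jw^2+s}.
\]

Write $M_n=(M_{1n},M_{2n})'$. Then $M_{1n}$, $M_{2n}$ and $\tilde R_n$ are sums of martingale differences for the filtration $\sigma(\xi_{j+1},\varepsilon_j:j\le k)$, $k\in\mathbb Z$. Their conditional variances converge in probability to $v=Ex_1^2$, $1$ and $2/3$. The conditional covariance of $x_ku_k$ and $e_k$ is $x_k\xi_k/\sqrt2$, and $Ex_k\xi_k=1$. By the ergodic theorem in each window, the conditional covariance of $M_{1n}$ and $\tilde R_n$ tends to $1/(2\sqrt2)$. The two covariances involving $M_{2n}$ are $O_P(1/w)$. Lindeberg's condition follows from the fourth moments.

A martingale array that satisfies Lindeberg's condition, and whose conditional covariance matrix converges in probability to a constant, is asymptotically normal with that covariance (Hall and Heyde, 1980, Corollary 3.1 and the remarks following it, with the Cram\'er--Wold device). Hence $(M_{1n},M_{2n},R_n)\to_d(N_1,N_2,R)$, a centred Gaussian vector in which $N_2$ is standard normal and independent of $(N_1,R)$, and $E(N_1|R)=\vartheta R$ with $\vartheta\ne0$. Since $\tilde\sigma^2\to_P1$ by Section \ref{sec:ltls}, (\ref{exact}) gives, under $H_0$ and along the subsequence,
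\[
\hat T\to_dT=\frac{N_1-RN_2}{\sqrt{v+R^2}},\qquad
ET^2=1+\vartheta^2\,\mathrm{cov}\Big(R^2,\frac1{v+R^2}\Big)<1 .
\]
Thus $T$ is not standard normal. \hfill$\Box$

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt}
\item Brown, B.M. (1971). Martingale central limit theorems. \emph{Annals of Mathematical Statistics} 42, 59--66.
\item Hall, P. and C.C. Heyde (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Hu, Z., I. Kasparis and Q. Wang (2020). Locally trimmed least squares: conventional inference in possibly nonstationary models. arXiv:2006.12595.
\item Hu, Z., I. Kasparis and Q. Wang (2024). Chronologically trimmed LS for nonlinear predictive regressions with persistence of unknown form. \emph{Econometric Theory}, doi:10.1017/S0266466624000367.
\item Jeganathan, P. (2008). Limit theorems for functionals of sums that converge to fractional Brownian and stable motions. Cowles Foundation Discussion Paper 1649.
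\item Kostakis, A., T. Magdalinos and M.P. Stamatogiannis (2015). Robust econometric inference for stock return predictability. \emph{Review of Financial Studies} 28, 1506--1553.
\item Magdalinos, T. and P.C.B. Phillips (2009). Econometric inference in the vicinity of unity. Mimeo, Singapore Management University.
\item McLeish, D.L. (1974). Dependent central limit theorems and invariance principles. \emph{Annals of Probability} 2, 620--628.
\item R\'emillard, B. and J. Vaillancourt (2023). Central limit theorems for martingales-I: continuous limits. arXiv:2301.07267.
\item Wang, Q. (2014). Martingale limit theorem revisited and nonlinear cointegrating regression. \emph{Econometric Theory} 30, 509--535.
\item Wang, Q. (2026). Limit theorems for a class of martingale arrays with applications in nonlinear cointegrating regression. arXiv:2608.10322.
\end{list}

\end{document}
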